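# A Short Proof of the Capacity of the Z-Gaussian Cognitive Interference Channel with Sufficiently Strong Interference

Claude

*Autonomous unpublished manuscript*

*Abstract*—Rini, Tuninetti and Devroye determined the capacity region of the Gaussian cognitive interference channel when the cognitive receiver is free of interference and the cross gain to the primary receiver satisfies $|b|\ge\sqrt{1+P_2(1+P_1)}+\sqrt{P_1P_2}$. Their converse relies on the optimality of Gaussian inputs for a multi-antenna broadcast channel with degraded message set. This note proves the same theorem, under the same condition, with only the tools of the textbook converse for the *scalar* Gaussian broadcast channel. The proof introduces one explicit auxiliary output and applies the entropy power inequality once. It needs no single-letterization, no matrix extremal inequality and no optimization over covariances.

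## I. INTRODUCTION

In a cognitive interference channel two transmitter-receiver pairs share a medium, and the *cognitive* transmitter knows the message of the *primary* transmitter in advance. It can therefore divide its power between its own message and the primary one. We consider the Gaussian Z-channel, in which only the primary receiver suffers interference. When that interference is strong enough, superposing two Gaussian codewords is optimal [1, Th.3]. Our purpose is to give a short and direct proof of this fact.

### A. Past work

The model was introduced in [2]. Below, $b\ge0$ is the magnitude of the cross gain, and $P_1$ and $P_2$ are the cognitive and primary powers.

**Capacity results:** The capacity of the Z-channel was found for $b\le1$ in [3], [4], and for $1\le b\le\sqrt{1+P_2/(1+P_1)}$ in [5], [6]. The regime studied here was settled by Rini, Tuninetti and Devroye [1], [7]. Vaezi and Vu [8, Cor.4] independently gave the same region for real channels. They also state a result for a wider range of gains, which we neither use nor address.

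**Outer bounds:** The converse in [1] lets the transmitters cooperate and requires the primary receiver to decode both messages, a reduction also found in [6]. It then invokes the Körner–Marton region [9], shows by an extremal entropy inequality that Gaussian inputs exhaust that region, and maximizes over two covariance matrices. The argument in [8] derives a single-letter bound modeled on the more capable broadcast channel, argues that a jointly Gaussian triple is optimal, and optimizes three correlation coefficients. General Gaussian optimality theorems for multi-antenna broadcasting are proved by channel enhancement in [10] and by doubling and rotation in [11]. They too leave a covariance optimization to be carried out.

**Techniques:** We borrow three ideas. The use of the entropy power inequality (EPI) conditionally on one message is due to Bergmans [12]. Lowering a receiver's noise without losing tightness is the idea behind channel enhancement [10]. Choosing the correlation between the receivers' noises goes back to Sato [13]. Our use of it to bound a difference of entropies follows the multi-antenna wiretap converses of Khisti and Wornell [14] and of Liu and Poor [15].

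### B. Contributions and Paper Organization

1) We combine these ideas in one explicit auxiliary output, which yields an inequality between the entropy powers of the two channel outputs (Lemma 1). We have not found this argument in the literature. It replaces all of the broadcast channel theory used in [1].
2) We deduce [1, Th.3] in its entire parameter range from this inequality, Fano's inequality and successive decoding.

Section II gives the model and the two standard inequalities that we use. Section III proves the converse, Section IV completes the capacity theorem, and Section V summarizes. The Appendix, which the theorem does not need, shows that Lemma 1 also yields the outer bound of [1, Cor.2] for every $b\ge1$.

## II. CHANNEL MODEL

### A. Gaussian Z-Channel (Z-G-CIFC)

Over a block of $n$ channel uses, the inputs and outputs are vectors in $\mathbb C^n$ related by

$$Y_1=X_1+Z_1,\qquad Y_2=bX_1+X_2+Z_2. \tag{1}$$

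The noises are independent of the messages and are *standard*, that is, circularly symmetric Gaussian with identity covariance. The messages $W_1,W_2$ are independent, and $W_i$ is uniform on $[1:2^{nR_i}]$. The encoders send $X_1(W_1,W_2)$ and $X_2(W_2)$, subject to $\mathbb E\|X_i\|^2\le nP_i$. Our proofs also hold if the power constraint is imposed on each codeword.

Receiver $i$ decodes $W_i$. The capacity region $\mathbf C$ is the closure of the set of rate pairs achievable with vanishing error probability, and it is convex by time sharing. Rates are nonnegative and logarithms are in base 2. We write $p=\sqrt{P_2}$ and $\bar\alpha=1-\alpha$.

### B. Known Outer Bound

The region of [1, Cor.2], which we call $\mathcal O$, is the union over $\alpha\in[0,1]$ of the sets

$$R_1\le\log(1+\alpha P_1), \tag{2a}$$

$$R_2\le\log\left(1+\Big(p+b\sqrt{\tfrac{\bar\alpha P_1}{1+\alpha P_1}}\Big)^2\right), \tag{2b}$$

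$$R_1+R_2\le\log\left(1+P_2+b^2P_1+2bp\sqrt{\bar\alpha P_1}\right). \tag{2c}$$

We do not assume that $\mathcal O$ is an outer bound. It is convenient to change variable to

$$t=\sqrt{\frac{\bar\alpha P_1}{1+\alpha P_1}},\qquad\text{so that}\qquad(1+\alpha P_1)(1+t^2)=1+P_1. \tag{3}$$

As $\alpha$ ranges over $[0,1]$, $t$ ranges over $[0,\sqrt{P_1}]$, and (2a)–(2b) become

$$R_1\le\log\frac{1+P_1}{1+t^2},\qquad R_2\le\log\big(1+(p+bt)^2\big). \tag{4}$$

Let $\mathcal R$ be the union of the rectangles (4) over $t\in[0,\sqrt{P_1}]$. This set is compact.

### C. Two Standard Inequalities

Fix a random variable $W$ with finitely many values. The conditional entropy power of a random vector $A\in\mathbb C^n$ is

$$\mathsf N(A)=\frac1{\pi e}\,2^{h(A|W)/n}.$$

We take entropies only of finite mixtures of nondegenerate Gaussians, so all of them are finite. We use the following facts [16, Ch.2].

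**Maximum entropy:**

$$\mathsf N(A)\le\frac1{\pi e}\,2^{h(A)/n}\le\frac1n\,\mathbb E\|A\|^2. \tag{5}$$

**Conditional EPI with white noise:** If $Z$ is standard and independent of $(A,W)$, and $s\ge0$, then

$$\mathsf N(A+\sqrt s\,Z)\ge\mathsf N(A)+s. \tag{6}$$

## III. EPI-BASED OUTER BOUND

A large $R_1$ forces $h(Y_1|W_1)$ to be small, while a large $R_2$ requires $h(Y_2|W_1)$ to be large. The following lemma quantifies the conflict.

**Lemma 1. Comparison of the output entropy powers.** *Let $b,p,t\ge0$ satisfy*

$$b^2\ge1+bpt. \tag{7}$$

*Let $(W,X_1,X_2)$ take finitely many values and be independent of the noises in (1), with $\mathbb E\|X_2\|^2\le np^2$. Then*

$$\mathsf N(Y_1)\le1+t^2\quad\Longrightarrow\quad\mathsf N(Y_2)\le1+(p+bt)^2.$$

*Proof:* If $t=0$, then $I(X_1;Y_1|W)=0$, so $X_1$ is a function of $W$. Hence $\mathsf N(Y_2)=\mathsf N(X_2+Z_2)\le1+p^2$ by (5).

Now let $t>0$, and set

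$$g=p+bt,\qquad k=1+\frac1{g^2},\qquad v=\frac{kpt}{b}.$$

With $Z_0$ standard and independent of everything else, define

$$S=X_1+\frac tg\,Z_2+\sqrt v\,Z_0,\qquad D=X_2+\frac pg\,Z_2-b\sqrt v\,Z_0. \tag{8}$$

Then $Y_2=bS+D$. We must show that $\mathsf N(Y_2)\le kg^2$.

*Step 1: the EPI bounds $S$.* The noise in $S$ is white Gaussian with variance

$$\sigma^2=\frac{t^2}{g^2}+v=\frac t{bg}+\frac{pt}b\le\frac{1+bpt}{b^2}\le1,$$

where we used $g\ge bt$ and (7). Adding independent white noise of variance $1-\sigma^2$ to $S$ therefore reproduces the conditional law of $Y_1$ given $W$. By (6),

$$\mathsf N(S)\le\mathsf N(Y_1)-(1-\sigma^2)\le t^2+\sigma^2=kt^2+v=\frac{ktg}b. \tag{9}$$

If $p=0$, then $Y_2=bS$ and $g=bt$, so $\mathsf N(Y_2)=b^2\mathsf N(S)\le kg^2$ as required. Assume from now on that $p>0$, so that $v>0$.

*Step 2: the power constraint bounds $D$.* By (5),

$$\mathsf N(D)\le p^2+\frac{p^2}{g^2}+b^2v=kp^2+kbpt=kpg. \tag{10}$$

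*Step 3: the chain rule bounds $Y_2$.* Expanding $h(S,Y_2|W)$ in both orders gives

$$h(Y_2|W)+h(S|Y_2,W)=h(S|W)+h(D|S,W)\le h(S|W)+h(D|W).$$

Moreover,

$$h(S|Y_2,W)\ge h(S|X_1,X_2,Z_2,W)=n\log(\pi e v).$$

Combining these two relations with (9) and (10), we obtain

$$\mathsf N(Y_2)\le\frac{\mathsf N(S)\,\mathsf N(D)}{v}\le\frac{(ktg/b)(kpg)}{kpt/b}=kg^2.\qquad\blacksquare$$

**Remark:** Where does (8) come from? It is chosen to lose nothing on the inputs $X_1=tV$, $X_2=pV$, with $V$ standard and $W$ constant. For these inputs,

$$S=\frac tg\,Y_2+\sqrt v\,Z_0,\qquad D=\frac pg\,Y_2-b\sqrt v\,Z_0.$$

The coefficient $t/g$ thus makes $S$ depend on the inputs only through $Y_2$. The choice of $v$ makes the per-coordinate covariance $kpt-bv$ of $S$ and $D$ vanish. Both conditioning inequalities in Step 3 are then equalities.

**Corollary 2. Outer bound for the Z-G-CIFC.** *If $b^2\ge1+b\sqrt{P_1P_2}$, then $\mathbf C\subseteq\mathcal R$.*

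*Proof:* Take a sequence of codes of rates $(R_1,R_2)$ with vanishing error probability, and let $W=W_1$. From $h(Y_1|W_1)\ge h(Z_1)$ and (5), we have $\mathsf N(Y_1)=1+t_n^2$ for some $t_n\in[0,\sqrt{P_1}]$. Fano's inequality and the independence of the messages give, with $\epsilon_n\to0$,

$$R_1-\epsilon_n\le\frac1nI(W_1;Y_1)=\frac{h(Y_1)-h(Y_1|W_1)}n\le\log\frac{1+P_1}{1+t_n^2}, \tag{11a}$$

$$R_2-\epsilon_n\le\frac1nI(W_2;Y_2|W_1)=\frac{h(Y_2|W_1)-h(Z_2)}n=\log\mathsf N(Y_2). \tag{11b}$$

By hypothesis $t_n$ satisfies (7), so Lemma 1 gives $\mathsf N(Y_2)\le1+(p+bt_n)^2$. Passing to a subsequence along which $t_n$ converges yields (4). Since $\mathcal R$ is closed, $\mathbf C\subseteq\mathcal R$. ∎

## IV. CAPACITY RESULT

**Theorem 3. Capacity for sufficiently strong interference [1, Th.3].** *Let $P_1,P_2\ge0$ and*

$$b\ge\sqrt{1+P_2(1+P_1)}+\sqrt{P_1P_2}. \tag{12}$$

*Then the capacity region of the channel (1) is $\mathbf C=\mathcal R=\mathcal O$.*

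*Proof:* Moving $\sqrt{P_1P_2}$ to the left of (12) and squaring gives

$$b^2\ge1+p^2+2bp\sqrt{P_1}. \tag{13}$$

Hence $\mathbf C\subseteq\mathcal R$ by Corollary 2.

Fix $t\in[0,\sqrt{P_1}]$, and put $g=p+bt$ and $q=P_1-t^2$. By (13), $1+g^2\le b^2(1+t^2)$, so

$$\frac q{1+t^2}\le\frac{b^2q}{1+g^2}. \tag{14}$$

*Achievability.* We use the superposition scheme of [1], [6], with successive decoding as in [8]. Draw independent standard Gaussian codewords $U(w_1)$ and $V(w_2)$, and send

$$X_1=\sqrt q\,U(W_1)+tV(W_2),\qquad X_2=pV(W_2).$$

The outputs are

$$Y_1=\sqrt q\,U+tV+Z_1,\qquad Y_2=b\sqrt q\,U+gV+Z_2.$$

Each receiver decodes $U$ while treating $V$ as noise. Receiver 2 then subtracts $b\sqrt q\,U$ and decodes $V$. Averaged over the codebooks, each step is point-to-point random coding in white Gaussian noise. The signal-to-noise ratios for $U$ are the two sides of (14), and the one for $V$ is $g^2$. The error probability therefore vanishes if

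$$R_1<\log\Big(1+\frac q{1+t^2}\Big)=\log\frac{1+P_1}{1+t^2},\qquad R_2<\log(1+g^2),$$

where a message of rate zero needs no condition.

To meet the power constraints, scale the codebooks by $1-\delta$, and let an encoder send zero whenever its codeword is too energetic. This event has vanishing probability. Letting $\delta\to0$ shows that $\mathcal R\subseteq\mathbf C$.

*Equality of $\mathcal R$ and $\mathcal O$.* Relate $\alpha$ and $t$ by (3). By (14), every pair satisfying (4) has

$$2^{R_1+R_2}\le\Big(1+\frac{b^2q}{1+g^2}\Big)(1+g^2)=1+P_2+b^2P_1+2bpt.$$

Since $t\le\sqrt{\bar\alpha P_1}$, the constraint (2c) is redundant, and $\mathcal O=\mathcal R$. ∎

**Remark:** How much does the converse take from the literature? Beyond Fano's inequality and the basic rules for entropy, it uses only (5) and (6). For $P_2=0$, Theorem 3 is the capacity theorem for the scalar Gaussian broadcast channel, and our converse reduces to that of Bergmans [12]. The primary transmitter adds only Steps 2 and 3.

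## V. CONCLUSION

Under condition (12), the converse for the Z-Gaussian cognitive interference channel follows from splitting the primary output as $Y_2=bS+D$. The vector $S$ is a less noisy copy of the cognitive output and is controlled by the EPI. The vector $D$ does not contain the cognitive input and is controlled by the primary power constraint. The chain rule combines the two estimates into a bound that superposition coding attains.

## APPENDIX

We show that $\mathbf C\subseteq\mathcal O$ for every $b\ge1$, which is the outer bound of [1, Cor.2]. Since $\mathcal O$ is closed, it suffices to consider an achievable pair $(R_1,R_2)$.

The constraints (2a) and (2c) form the strong interference bound of Marić, Goldsmith, Kramer and Shamai [17]. We include a proof for completeness. For a given code, let $\theta\in\mathbb C$ minimize $\mathbb E\|X_1-\theta X_2\|^2$, and write the minimum as $n\alpha_nP_1$ with $\alpha_n\in[0,1]$. By orthogonality, $\mathbb E\|\theta X_2\|^2\le n\bar\alpha_nP_1$. The Cauchy–Schwarz inequality then gives

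$$\big|\mathbb E[X_2^\dagger X_1]\big|=\big|\mathbb E[X_2^\dagger\,\theta X_2]\big|\le np\sqrt{\bar\alpha_nP_1}.$$

Since $X_2$ is a function of $W_2$, Fano's inequality and (5) give

$$n(R_1-\epsilon_n)\le I(W_1;Y_1|W_2)\le h(Y_1-\theta X_2)-h(Z_1)\le n\log(1+\alpha_nP_1).$$

Given $W_2$, the output $Y_1$ is a stochastically degraded version of $(Y_2-X_2)/b$, because $b\ge1$. Hence

$$\begin{aligned}n(R_1+R_2-2\epsilon_n)&\le I(W_1;Y_2|W_2)+I(W_2;Y_2)=h(Y_2)-h(Z_2)\\&\le n\log\left(1+P_2+b^2P_1+2bp\sqrt{\bar\alpha_nP_1}\right).\end{aligned}$$

Any limit point $\alpha$ of $(\alpha_n)$ satisfies (2a) and (2c). Decreasing $\alpha$ only relaxes (2c), so we may assume that $R_1=\log(1+\alpha P_1)$. Define $t$ by (3) and put $g=p+bt$. It remains to prove (2b), that is, $R_2\le\log(1+g^2)$.

*Case 1: $b^2>1+bpt$.* The inequalities (11) hold for every $b$, and (11a) gives $\limsup t_n\le t$. Thus $t_n$ satisfies (7) for all large $n$. Lemma 1 and (11b) then give $R_2\le\log(1+g^2)$.

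*Case 2: $b^2\le1+bpt$.* Put $m=\sqrt{1+\alpha P_1}\ge1$, so that $\sqrt{\bar\alpha P_1}=mt$ and $P_1=m^2-1+m^2t^2$. Since $2m(m-1)\ge m^2-1$,

$$\begin{aligned}m^2(1+g^2)-(1+p^2+b^2P_1+2bpmt)&=(m^2-1)(1+p^2-b^2)+2m(m-1)bpt\\&\ge(m^2-1)(1+p^2-b^2+bpt)\ge0.\end{aligned}$$

So (2c) implies $R_1+R_2\le\log m^2+\log(1+g^2)$. Subtracting $R_1=\log m^2$ gives (2b). ∎

## REFERENCES

[1] S. Rini, D. Tuninetti, and N. Devroye, "A new capacity result for the Z-Gaussian cognitive interference channel," arXiv:1102.3226, 2011.

[2] N. Devroye, P. Mitran, and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 5, 2006.

[3] W. Wu, S. Vishwanath, and A. Arapostathis, "Capacity of a class of cognitive radio channels: Interference channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 53, no. 11, 2007.

[4] A. Jovičić and P. Viswanath, "Cognitive radio: An information-theoretic perspective," arXiv:cs/0604107, 2006.

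[5] S. Rini, D. Tuninetti, and N. Devroye, "New results on the capacity of the Gaussian cognitive interference channel," arXiv:1007.1243, 2010.

[6] J. Jiang, I. Marić, A. Goldsmith, S. Shamai, and S. Cui, "On the capacity of a class of cognitive Z-interference channels," arXiv:1007.1811, 2010.

[7] S. Rini, D. Tuninetti, and N. Devroye, "Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results," arXiv:1010.5806, 2010.

[8] M. Vaezi and M. Vu, "Superposition coding-based bounds and capacity for the cognitive Z-interference channels," arXiv:1101.1920, 2011.

[9] J. Körner and K. Marton, "General broadcast channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 23, no. 1, 1977.

[10] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, 2006.

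[11] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, no. 4, 2014.

[12] P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, no. 2, 1974.

[13] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[14] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas I: The MISOME wiretap channel," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010.

[15] R. Liu and H. V. Poor, "Secrecy capacity region of a multi-antenna Gaussian broadcast channel with confidential messages," arXiv:0709.4671, 2007.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[17] I. Marić, A. Goldsmith, G. Kramer, and S. Shamai, "On the capacity of interference channels with one cooperating transmitter," *European Trans. Telecommunications*, vol. 19, pp. 405–420, 2008.
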